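# Optimal Grouping of Predictors: a Kadison–Singer Theorem for Unions of Groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** Group-sparse methods need every union of a few groups of predictors to be well conditioned. We ask how few groups allow this when the groups may be chosen from the design. Let $\Gamma$ be a Gram matrix with unit diagonal. We divide the predictors into $O(s\|\Gamma\|/\nu^2)$ groups so that every union of $s$ groups has its spectrum in $[1-\nu,1+\nu]$. The only hypothesis is that sets of $m$ individual predictors are well conditioned, where $m=O(s)$ for fixed $\nu$ and $\|\Gamma\|$. The number of predictors plays no role, and the number of groups has the optimal order for redundant tight frames. The paving theorem of Marcus, Spielman and Srivastava controls one group at a time, whereas exponentially many unions are controlled here. The main tool is a selection principle which gives the conclusions of Weaver's conjecture and of the Lovász local lemma for a single choice of signs.

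## 1. Introduction

Consider the regression model
$$Y=X\beta+W,\qquad W\sim\mathcal N(0,\sigma^2I_n),\tag{1}$$
where $X$ has $k$ columns of unit norm. Suppose that the columns are divided into $p$ groups, at most $s$ of which are active. The group Lasso (Yuan and Lin, 2006) and block thresholding can then improve on their ungrouped versions (Huang and Zhang, 2010; Baraniuk et al., 2010). The guarantees rest on the conditioning of unions of groups, as expressed by the block restricted isometry property of Eldar and Mishali (2009).

Most of this literature takes the groups as given. Mougeot, Picard and Tribouley (2012) proposed to choose them so as to make the condition on the design as weak as possible. Their condition is $s(t^*\gamma_{BT}+\gamma_{BG})\le\nu$, where $t^*$ is the largest group size and $\gamma_{BT},\gamma_{BG}$ are two partial coherences. When all correlations have order $n^{-1/2}$, it restricts the active groups to about $\sqrt n$ predictors in total. Bühlmann et al. (2013) also build groups from the design, by clustering. These works leave open what the best grouping can achieve.

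For $s=1$, this is the paving form of the Kadison–Singer problem. Marcus, Spielman and Srivastava (2015) solved it by proving a conjecture of Weaver (2004), and Ravichandran and Srivastava (2017) obtained the optimal order for the number of groups. Paving does not control the interactions between groups. Random partitions (Bourgain and Tzafriri, 1991; Tropp, 2008) require correlations that vanish as $k$ grows. Bajwa, Duarte and Calderbank (2015) control most unions of given groups, rather than all of them. To our knowledge, no earlier result controls all unions with a number of groups that is linear in $s$ and free of the dimension.

This paper makes three contributions.

- **Paving of unions.** For every design, we construct a grouping for which the conditioning of all unions of $s$ groups is bounded by three indicators. The bound does not involve $n$ or $k$.
- **Optimality.** The same three indicators, taken at a smaller order, bound every grouping from below. For incoherent redundant tight frames, $s$ groups can contain a fixed fraction of $n$ predictors, and no more.
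- **A local lemma with spectral constraints.** We show that one choice of signs can balance many families of matrices and also avoid a locally sparse family of events.

Section 2 sets the notation and Section 3 describes the construction. The results are stated in Section 4 and applied to estimation in Section 5. Section 6 contains their proofs, and the Appendix proves the auxiliary statements.

## 2. Assumptions on the model and examples

### 2.1. Grouping

Put $\Gamma=X^\top X$, $H=\Gamma-I$ and $L=\|\Gamma\|$, where $\|\cdot\|$ denotes the Euclidean or operator norm. A grouping $\mathcal G$ is a partition of $\{1,\dots,k\}$ into sets $\mathcal G_1,\dots,\mathcal G_p$, some of which may be empty. Write $\mathcal G_A=\bigcup_{j\in A}\mathcal G_j$ and
$$\tau_s(\mathcal G)=\max_{|A|\le s}\|H_{\mathcal G_A\mathcal G_A}\|.$$
Thus $\tau_s(\mathcal G)\le\nu$ means that the Gram matrix of every union of $s$ groups has its spectrum in $[1-\nu,1+\nu]$. Splitting a group cannot increase $\tau_s$.

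### 2.2. Indicators of the design

Define
$$\delta_m=\max_{|I|\le m}\|H_{II}\|,\qquad \theta_m=\max_{|I|\le m}\|H_{\bullet I}\|,\qquad \Delta(m,\rho)=\delta_m+2\sqrt\rho\,\theta_m+\rho\|H\|.$$
These definitions make sense for any real symmetric $H$. For a Gram matrix, $\delta_m$ is the usual restricted isometry constant. With the coherence $\gamma=\max_{i\ne j}|\Gamma_{ij}|$, we have the checkable bounds
$$\delta_m\le m\gamma,\qquad \theta_m^2\le L(1+\delta_m),\qquad\|H\|\le L.\tag{2}$$
The second one follows from $\Gamma^2\preceq L\Gamma$, which reads $H^2\preceq(L-1)I+(L-2)H$.

### 2.3. Examples

**Two bases.** Let $X=[I,U]$, where $U$ is the normalized Walsh–Hadamard matrix of order $n=4^d$. If each group lies within one basis, then $\tau_1=0$. However, $X$ has a null vector with $\sqrt n$ nonzero entries in each basis. If two groups cover its support, then $\tau_2=1$. A perfect paving can therefore fail on unions.

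**Multi-task case.** Let $X$ be block diagonal, with many copies of a fixed design. The indicators do not depend on the number of copies. As this number grows, a uniformly random grouping into $p$ groups puts a whole copy in one group with probability tending to one. Then $\tau_1=\|H\|$, so random grouping has no nontrivial dimension-free guarantee.

## 3. Grouping by batches

In this section, $\|H\|=1$, the integers $s$ and $p$ are powers of two, and $T=p/s\ge T_0$. Set
$$q=4\log_2p,\qquad m=\lceil2s\log(eT)+C_0T\log^3p\rceil,\qquad\Delta=\Delta(m,128/T).$$
The universal constant $C_0$ is fixed in Section 7.3. The constant $T_0\ge128$ is chosen afterwards, so that $p$ is large enough for all the estimates below.

Each index $i$ receives a pair $\omega_i=(t_i,g_i)$, where $t_i\in\{1,\dots,T\}$ is its batch and $g_i\in\{1,\dots,p\}$ is its group. Probabilities refer to independent uniform pairs.

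**Attach weights to each union.** For $|A|=s$ and $0\le t\le T$, define a diagonal matrix by
$$(D_{A,t})_{ii}=\begin{cases}\mathbf 1\{g_i\in A\}&\text{if }t_i\le t,\\128/T&\text{if }t_i>t.\end{cases}$$
For $t\ge1$, let $P$ be the coordinate projector on batch $t$, and put
$$D=(I-P)D_{A,t},\qquad F=D^{1/2}HD^{1/2},\qquad\Phi=D^{1/2}HP.$$
The *test matrices* of $(A,t)$ are
$$(PHP)^q,\qquad(\Phi^\top\Phi)^{q/2},\qquad F^{q-1}\Phi.\tag{3}$$
They depend only on the batches and on the groups assigned before batch $t$.

**Forbid local accidents.** Proposition 2 provides events outside which every test matrix has small columns.

**Form the batches.** Fix the binary digits of the $t_i$ in $\log_2T$ rounds, one digit of every index per round.

**Fill the groups.** For $t=1,\dots,T$, fix the digits of the $g_i$ in batch $t$, in $\log_2p$ rounds.

There are $J=\log_2T+T\log_2p$ rounds in all. In each of them, Proposition 1 selects digits that keep the forbidden events unlikely. While the groups are filled, it also balances the large eigenvalues that the column bounds do not exclude.

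## 4. Results

### 4.1. Upper and lower bounds

**Theorem 1.** *There is a universal constant $C$ with the following property. For every real symmetric matrix $H$, of any order, and all integers $1\le s\le p$, some grouping into $p$ groups satisfies*
$$\tau_s(\mathcal G)\le C\,\Delta(m,s/p),\qquad m=C\Big(s\log\frac{ep}s+\frac ps\log^3(ep)\Big).\tag{4}$$

**Theorem 2.** *For $2\le s\le p$, every grouping into $p$ groups satisfies*
$$\tau_s(\mathcal G)\ge\Delta(s,s/p)/12.$$
*If moreover $s^2\ge p\log^3(ep)$, then, with a universal constant $C'$,*
$$\min_{\mathcal G}\tau_s(\mathcal G)\le C'\log(ep/s)\,\Delta(s,s/p).$$

**Corollary 1.** *There is a universal constant $C_1$ such that the following holds for $0<\nu\le1$.*

*(a) Let $p=\lceil C_1sL/\nu^2\rceil$ and let $m$ be given by (4). If $\delta_m\le\nu/C_1$, in particular if $m\gamma\le\nu/C_1$, then some grouping into $p$ groups has $\tau_s(\mathcal G)\le\nu$.*

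*(b) Let $k\ge2n$ and $2\le s\le p$. If a grouping into $p$ groups has $\tau_s(\mathcal G)\le\nu$, then $p\ge sk/(72n\nu^2)$.*

### 4.2. Comments

**Size of the groups.** For a tight frame, $L=k/n$, so (a) and (b) agree up to a constant. The largest possible average group size then has order $\nu^2n/s$.

**The hypothesis.** Some condition on individual predictors is necessary, because $\tau_s(\mathcal G)\ge\delta_s$. For fixed $L$ and $\nu$, the order $m$ in (a) is $O(s)$. A restricted isometry property for $O(s)$ columns thus yields one for $s$ groups that cover a fixed fraction of all columns.

**Random grouping.** If $\log k$ replaces $(p/s)\log^3(ep)$ in (4), a random grouping suffices (see Section 6.2). The point of Theorem 1 is the removal of $\log k$. For $s=1$, this is the obstacle that separates random paving from the Kadison–Singer problem.

**Limitations.** We prove existence and do not claim a polynomial-time construction. We do not know whether the term $(p/s)\log^3(ep)$ can be removed. For $s=1$, the known paving theorems are stronger than (4), since they need no term $\delta_m$.

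## 5. Rates of estimation after grouping

Suppose that Corollary 1(a) applies with $3s$ in place of $s$ and with $\nu=1/4$. For any positive integer $t^*\le k/p$, split the resulting groups into at most $2k/t^*$ groups of size at most $t^*$. Let $\mathcal H_s$ keep the $s$ groups of largest Euclidean norm, and set
$$\hat\beta^0=0,\qquad\hat\beta^{l+1}=\mathcal H_s\big(\hat\beta^l+X^\top(Y-X\hat\beta^l)\big).$$

**Corollary 2.** *For every $\beta$ supported on $s$ of these groups,*
$$\mathbb E\|\hat\beta^l-\beta\|^2\le2\cdot4^{-l}\|\beta\|^2+C_2\sigma^2s\Big(t^*+\log\frac{ek}{st^*}\Big),$$
*where $C_2$ is universal.*

This is the usual group-sparse rate, and the analysis of the iteration is standard (Baraniuk et al., 2010). The gain lies in the range of validity: for incoherent tight frames, $st^*$ may have order $n$. The grouping depends only on $X$, so it does not discover a structure in an unknown $\beta$.

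## 6. Proofs

### 6.1. Choosing signs

**Proposition 1.** *Let $V$ be finite, $M\ge1$, $0<\eta\le1$ and $0<\kappa\le\eta/12$. For $a\le M$ and $i\in V$, let $b_i^a\in[-1,1]$, and let $B_i^a\succeq0$ be matrices such that*
$$\sum_iB_i^a\preceq I,\qquad\operatorname{tr}B_i^a\le\frac{10^{-4}\eta^2}{\log(M/\kappa)}.$$
*Consider finitely many events $E\subset\{-1,1\}^V$, each determined by a nonempty set $V_E$ of coordinates. Suppose that, under the uniform measure,*
$$\sum_{E:\,i\in V_E}\mathbb P(E)^{1/200}e^{\kappa|V_E|}\le\kappa^7\qquad\text{for every }i.$$
*Then some $x\in\{-1,1\}^V$ belongs to none of the events and satisfies $\sum_ix_ib_i^aB_i^a\preceq\eta I$ for every $a$.*

With $M=2$ and no events, this implies Weaver's conjecture. With no matrices, it is a form of the local lemma of Erdős and Lovász (1975). Our proof uses neither result.

Resolvent barriers go back to Batson, Spielman and Srivastava (2012), and the reserve placed inside our resolvent is modelled on a formula of Lehner (1999). We also recall recent preprints, by Ezeunala and Jiang and by Kathuria, that treat Weaver's problem and its higher-rank version by walks in the cube with such a reserve. We have not been able to consult them, and we claim no priority for the case without events.

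### 6.2. Columns of random products

A *$\rho$-weight* is a diagonal matrix $\Sigma$ whose entry $\Sigma_{ii}\in[0,1]$ is a function of $\omega_i$, with $\mathbb E\Sigma_{ii}^2\le\rho$.

**Lemma 1.** *Let the $\omega_i$ be independent and finitely valued. Let $\Pi$ be a product of $q$ matrices of the form $\Sigma H\Sigma'$, with $\rho$-weights that may vary between factors. For all integers $l\ge1$ and all $i$,*
$$\mathbb E\|\Pi e_i\|^{2l}\le\Delta(2lq,\rho)^{2lq}.$$

The proof lets a random matrix act on vector-valued polynomials of low degree. Bandeira et al. (2026) develop this viewpoint for Gaussian matrices.

For a uniformly random grouping and $|A|=s$, the lemma gives $\mathbb E\|H_{\mathcal G_A\mathcal G_A}\|^{2q}\le k\Delta(2q,s/p)^{2q}$. Hence $\tau_s\le e\Delta(2q,s/p)$ with probability at least $1-k\binom pse^{-2q}$. This justifies the comment in Section 4.2.

**Proposition 2.** *In the setting of Section 3, put $\kappa=p^{-252q}$. There are finitely many events $E$, each determined by the $\omega_i$ with $i$ in a nonempty set $V_E$, such that*
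$$\sum_{E:\,i\in V_E}\mathbb P(E)^{1/(200(J+1))}e^{\kappa|V_E|}\le\kappa^7\qquad\text{for every }i.\tag{5}$$
*Outside these events, every test matrix $\Pi$ satisfies*
$$\max_i\|\Pi e_i\|\le(3\Delta)^q.\tag{6}$$

### 6.3. Proof of Theorem 1

If $p/s<4T_0$, the bound $\tau_s\le\|H\|$ suffices. Otherwise, round $s$ up and $p$ down to powers of two, and normalize $H$. This changes only the constants and puts us in the setting of Section 3.

#### 6.3.1. Study of the forbidden events

After round $h$, we require that
$$\mathbb P(E\mid\text{digits fixed so far})\le\mathbb P(E)^{1-h/(J+1)}\qquad\text{for every }E.\tag{7}$$
This holds for $h=0$. Suppose that it holds after round $h$. By Markov's inequality, the next digits violate it for a given $E$ with probability at most $\mathbb P(E)^{1/(J+1)}$. This violation depends only on the digits of indices in $V_E$, and it is impossible if no such digit is drawn.

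By (5), Proposition 1 applies to these violations with $\eta=p^{-2}$. We can therefore preserve (7) while balancing any matrices allowed by that proposition. We use zero matrices while forming the batches.

For $h=J$, condition (7) says that no event occurs. Any partial assignment satisfying (7) can therefore be completed to one satisfying (6), by using zero matrices in the remaining rounds. The test matrices of $(A,t)$ are already determined when batch $t$ begins, so they satisfy (6) at that time.

#### 6.3.2. Study of one batch

Put $\ell=48\Delta$ and $\ell_t=\ell(1+t/T)$. We show by induction that the groups can be filled so that
$$\|D_{A,t}^{1/2}HD_{A,t}^{1/2}\|\le\ell_t\qquad\text{for all }|A|=s.\tag{8}$$
For $t=0$, the left side is $128/T\le\Delta$.

Assume (8) at $t-1$, and fix $A$. Since $\|F\|\le\ell_{t-1}$, the matrix $G=(\ell_tI-F)^{-1}$ satisfies
$$\frac1{4\ell}I\preceq G\preceq\frac T\ell I.$$
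Put $N=PHP+\Phi^\top G\Phi$. For a diagonal matrix $\Sigma$ supported on batch $t$, the Schur complement criterion gives
$$(D^{1/2}+\Sigma)H(D^{1/2}+\Sigma)\preceq\ell_tI\iff\Sigma N\Sigma\preceq\ell_tI.\tag{9}$$
By induction, the left inequality holds for $\Sigma=(128/T)^{1/2}P$. Thus $N\preceq(T\ell/64)I$. As $\|H\|\le T\ell/128$, it follows that
$$\|\Phi^\top G\Phi\|\le\frac{3T\ell}{128},\qquad\|\Phi^\top\Phi\|\le\frac{12T\ell^2}{128}.\tag{10}$$

Using spectral projectors, define three positive semidefinite matrices:
$$N_1=PHP\,\mathbf 1\{PHP>\ell/8\},\qquad N_2=\frac2\ell\,\Phi^\top\Phi\,\mathbf 1\{\Phi^\top\Phi>\ell^2/64\},$$
$$N_3=\Phi^\top G\,\mathbf 1\{F>\ell/8\}\,\Phi.$$
Set $K=4(N_1+N_2+N_3)/(T\ell)$. Since $G\,\mathbf 1\{F\le\ell/8\}\preceq(2/\ell)I$, we have
$$N\preceq\frac\ell4I+\frac{T\ell}4K.\tag{11}$$
By (10), $\|K\|\le4(1+24+3)/128\le1$.

The threshold $\ell/8$ is twice $3\Delta$. Applying (6) to the three matrices in (3) therefore gives
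$$(N_1)_{ii}\le\frac\ell8\,4^{-q},\qquad(N_2)_{ii}\le\frac\ell{32}\,4^{-q},\qquad(N_3)_{ii}\le\frac{T\ell}{64}\,4^{-q}.$$
Hence the vectors $v_i=K^{1/2}e_i$, for $i$ in batch $t$, satisfy
$$\sum_iv_iv_i^\top\preceq I,\qquad\|v_i\|^2\le4^{-q}=p^{-8}.\tag{12}$$

#### 6.3.3. End of the proof

Make this construction for every $A$, and for both $H$ and $-H$. The change of sign does not affect (6). We obtain $M=2\binom ps$ families $(v_iv_i^\top)_i$. Since $\log(M/\kappa)=O(p)$, they satisfy the hypotheses of Proposition 1 with $\eta=p^{-2}$, by (12).

Let $y_i$ be the conditional probability that $g_i\in A$, given the digits fixed so far. At the start of the batch, $y_i=1/T$. Fixing a digit $x_i\in\{-1,1\}$ adds $b_ix_i$ to $y_i$, where $b_i\in[-1,1]$ is known beforehand. Apply Proposition 1 in each of the $\log_2p$ rounds, together with the events of Section 6.3.1. For all the families at once, we get
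$$\sum_{i:\,t_i=t,\ g_i\in A}v_iv_i^\top\preceq\Big(\frac1T+\frac{\log_2p}{p^2}\Big)I\preceq\frac2TI.$$
For $\Sigma=PD_{A,t}$, this means $\|\Sigma K\Sigma\|\le2/T$. Then (11) gives $\Sigma N\Sigma\preceq(3\ell/4)I$. Applying (9) to both signs proves (8).

At $t=T$, inequality (8) reads $\tau_s(\mathcal G)\le96\Delta$. Finally, $\Delta\le128\,\Delta(m,s/p)$. ∎

### 6.4. Proofs of Theorem 2 and the corollaries

**Theorem 2.** Write $\tau=\tau_s(\mathcal G)$. Clearly $\delta_s\le\tau$. Collect the groups into at most $4p/s$ bundles of at most $\lfloor s/2\rfloor$ groups each. Every block of $H$ indexed by two bundles has norm at most $\tau$, so $\|H\|\le4p\tau/s$.

A set of at most $s$ indices splits into three sets of size at most $\lfloor s/2\rfloor$. The block between such a set and a bundle also has norm at most $\tau$, so $\theta_s\le(12p/s)^{1/2}\tau$. Thus $\Delta(s,s/p)\le(5+2\sqrt{12})\tau\le12\tau$.

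For $m\ge s$, the same splitting gives $\delta_m\le(4m/s)\delta_s$ and $\theta_m\le(2m/s)^{1/2}\theta_s$. The second assertion now follows from Theorem 1. ∎

**Corollary 1.** In case (a), the bounds (2) give $\Delta(m,s/p)\le2\nu/C_1+2\nu\sqrt{2/C_1}$, and Theorem 1 applies. For (b), note that
$$\theta_s^2\ge k^{-1}\operatorname{tr}H^2\ge k/n-1\ge k/(2n),$$
and use Theorem 2. ∎

**Corollary 2.** The vector to be thresholded is $y=\beta-H(\hat\beta^l-\beta)+X^\top W$. Let $U$ be the union of the groups used by $\beta$ and $\hat\beta^{l+1}$. The best approximation property of $\mathcal H_s$ gives
$$\|\hat\beta^{l+1}-\beta\|\le2\|(y-\beta)_U\|\le\tfrac12\|\hat\beta^l-\beta\|+2\max_{|A|\le2s}\|X_{\mathcal G_A}^\top W\|.$$
Each $\|X_{\mathcal G_A}^\top W\|^2$ is at most $5\sigma^2/4$ times a chi-square variable with at most $2st^*$ degrees of freedom. Iteration and a union bound finish the proof. ∎

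## 7. Appendix

### 7.1. Proof of Proposition 1

We may assume that every $B_i^a$ is positive definite. Indeed, shrinking these matrices slightly and adding a small multiple of $I$ preserves the hypotheses. There are finitely many sign vectors, so we can then pass to the limit.

**The feasible set.** Put $\alpha=1/200$, $r=\log(M/\kappa)$ and $\Lambda=1400r/\eta$. For $x\in[-1,1]^V$, let $P_E(x)$ be the probability of $E$ under independent signs with means $x_i$. Write $c_i=(1-x_i^2)^{1/2}$. For $u\in[0,1]^V$, define
$$Q_a=\sum_i\Big(b_i^ax_i+\frac\eta4c_i+u_i\Big)B_i^a,\qquad G_a=(\eta I-Q_a)^{-1},\qquad z_i^a=\operatorname{tr}(B_i^aG_a),$$
$$\pi_E=\Big(P_E(x)\exp\sum_{i\in V_E}u_i\Big)^\alpha,\qquad d_i=2\sum_{E:\,i\in V_E}\pi_E,\qquad Z_i=\kappa+d_i^{1/6}+\sum_a(\Lambda z_i^a)^r.$$
Call $(x,u)$ *feasible* if, for all $a$, $E$ and $i$,
$$Q_a\prec\eta I,\qquad\pi_E\le\tfrac12,\qquad f_i:=c_iZ_i-u_i\le0.$$
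The point $x=0$, $u_i=3\kappa$ is feasible. There we have $Q_a\preceq(\eta/2)I$, $\Lambda z_i^a\le1/e$ and $d_i\le\kappa^6$, so $Z_i\le3\kappa$.

Take a convergent sequence of feasible points along which $\|x\|$ tends to its supremum. If the limit $x$ is a vertex, the inequalities $Q_a\preceq\eta I$ and $\pi_E\le1/2$ prove the proposition. Otherwise some $c_i$ stays away from zero. Then $Z_i$ stays bounded, hence so does every $G_a$, and the limit is a feasible maximizer. We show that this case is impossible.

**First-order conditions.** Call $i$ *free* if $|x_i|<1$, and let $N\ge1$ be the number of free indices.

Suppose that a free index has $u_i\ge c_i$. Move $x_i$ to a nearest endpoint and set $u_i=0$. Since $1-|x_i|\le c_i$, no $Q_a$ increases. Each $P_E$ is multiplied by at most $2/(1+|x_i|)\le e^{c_i}$, so no $\pi_E$ increases. Thus no $Z_j$ increases, and the new point is feasible with a larger $\|x\|$.

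Consequently, every free index satisfies
$$0<u_i<c_i,\qquad Z_i<1,\qquad z_i^a<1/\Lambda,\qquad\pi_E<\tfrac12\ \text{ whenever }i\in V_E.\tag{13}$$

From now on, only free coordinates vary, and all indices are free. Events with $P_E(x)=0$ have probability zero on the whole current face, so we discard them. The remaining functions are smooth near $(x,u)$, and only the constraints $f_i\le0$ can be violated there. No nearby point has $\|x\|$ at least as large and all $f_i<0$, since $\|x\|$ could then be increased.

The Jacobian of $f$ in $u$ is $\mathsf K-I$, where $\mathsf K_{ij}=c_i\partial_{u_j}Z_i>0$. The Perron eigenvalue of $\mathsf K$ must equal $1$. Otherwise, moving $u$ along the right Perron vector, in the appropriate direction, would make all the $f_i$ negative. Let $\lambda>0$ be a left Perron vector. The range of $\mathsf K-I$ is then $\lambda^\perp$.

Dots will denote derivatives in a direction $(\xi,\zeta)\in\mathbb R^{2N}$. It suffices to find a direction such that
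$$\dot f=0,\qquad\sum_i\lambda_i\ddot f_i<0.\tag{14}$$
Indeed, we can then choose $w$ so that $\ddot f/2+(\mathsf K-I)w$ is a negative constant vector. At $(x+t\xi,\,u+t\zeta+t^2w)$, all the $f_i$ are negative for small $t\ne0$. For one of the two signs of $t$, the norm of $x$ does not decrease, which is the desired contradiction.

**Second derivatives.** We have
$$\ddot f_i=-\frac{Z_i\xi_i^2}{c_i^3}-\frac{2x_i\xi_i}{c_i}\dot Z_i+c_i\ddot Z_i.$$
The middle term is at most $Z_i\xi_i^2/(4c_i^3)+4c_i\dot Z_i^2/Z_i$. If $\dot f=0$, then $\zeta_i=-x_iZ_i\xi_i/c_i+c_i\dot Z_i$, and so
$$\frac{\zeta_i^2}{8c_iZ_i}\le\frac{Z_i\xi_i^2}{4c_i^3}+\frac{c_i\dot Z_i^2}{4Z_i}.$$
On the subspace $\{\dot f=0\}$, we therefore have
$$\ddot f_i\le-\frac{Z_i\xi_i^2}{2c_i^3}-\frac{\zeta_i^2}{8c_iZ_i}+c_i\Big(\ddot Z_i+5\frac{\dot Z_i^2}{Z_i}\Big).\tag{15}$$

By Cauchy–Schwarz, the expression $\ddot y+5\dot y^2/y$ is subadditive over positive functions $y$. For a power $y=h^b$, it equals
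$$bh^{b-1}\big(\ddot h+(6b-1)\dot h^2/h\big).$$
The term in $\dot h^2$ vanishes for $b=1/6$. For the events, the inequality $2\alpha\le1$ gives
$$\ddot\pi_E\le\alpha\pi_E\Big(\frac{\ddot P_E}{P_E}+2\alpha\Big(\sum_{j\in V_E}\zeta_j\Big)^2\Big).$$
For the matrices, omitting the index $a$, Cauchy–Schwarz gives $\dot z_i^2\le z_i\operatorname{tr}(B_iG\dot QG\dot QG)$. Hence
$$\ddot z_i+(6r-1)\frac{\dot z_i^2}{z_i}\le7r\operatorname{tr}(B_iG\dot QG\dot QG)+\operatorname{tr}(B_iG\ddot QG).$$

Introduce the weights
$$w_E=\frac{\alpha\pi_E}3\sum_{i\in V_E}\lambda_ic_id_i^{-5/6},\qquad W_a=G_a\Big(\sum_i\lambda_ic_i\,r\Lambda^r(z_i^a)^{r-1}B_i^a\Big)G_a.$$
The Perron equation becomes $\lambda_j=\lambda_j'+\lambda_j''$, where
$$\lambda_j'=\sum_{E:\,j\in V_E}w_E,\qquad\lambda_j''=\sum_a\operatorname{tr}(W_aB_j^a).$$
We also have $\ddot Q_a=-\frac\eta4\sum_jc_j^{-3}\xi_j^2B_j^a$ and $\dot Q_a=Q_a^\xi+Q_a^\zeta$, where
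$$Q_a^\xi=\sum_j\Big(b_j^a-\frac{\eta x_j}{4c_j}\Big)\xi_jB_j^a,\qquad Q_a^\zeta=\sum_j\zeta_jB_j^a.$$
Summing (15) shows that $\sum_i\lambda_i\ddot f_i\le\mathcal X(\xi)+\mathcal U(\zeta)$ on $\{\dot f=0\}$, with the quadratic forms
$$\mathcal X(\xi)=\sum_Ew_E\frac{\ddot P_E}{P_E}+14r\sum_a\operatorname{tr}(W_aQ_a^\xi G_aQ_a^\xi)-\sum_j\Big(\frac{\lambda_jZ_j}2+\frac{\eta\lambda_j''}4\Big)\frac{\xi_j^2}{c_j^3},$$
$$\mathcal U(\zeta)=2\alpha\sum_Ew_E\Big(\sum_{j\in V_E}\zeta_j\Big)^2+14r\sum_a\operatorname{tr}(W_aQ_a^\zeta G_aQ_a^\zeta)-\sum_j\frac{\lambda_j\zeta_j^2}{8c_jZ_j}.$$

**Counting negative directions.** Put $S_0=\sum_jc_jZ_j>0$. By (13),
$$B_j^aG_aB_j^a\preceq z_j^aB_j^a\preceq B_j^a/\Lambda.$$

The first sum in $\mathcal X$ has zero diagonal, because $P_E$ is affine in each coordinate. The second is positive semidefinite, with diagonal entries at most $56r\lambda_j''/(\Lambda c_j^2)\le\eta\lambda_j''/(4c_j^3)$. Therefore
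$$\mathcal X_{jj}\le-\frac{\lambda_jZ_j}{2c_j^3}.$$

We also need a lower bound on $\mathcal X$. Let $\chi_j$ be independent signs with means $x_j$, and put $s_j=\chi_j/(1+x_j\chi_j)$, so that $|s_j|\le2/c_j^2$. Then
$$P_E(x+t\xi)=\mathbb E\Big[\mathbf 1_E\prod_{j\in V_E}(1+t\xi_js_j)\Big].$$
Differentiating twice,
$$\ddot P_E=\mathbb E\Big[\mathbf 1_E\Big(\Big(\sum_{j\in V_E}\xi_js_j\Big)^2-\sum_{j\in V_E}\xi_j^2s_j^2\Big)\Big]\ge-4P_E\sum_{j\in V_E}\frac{\xi_j^2}{c_j^4}.$$
It follows that $\mathcal X(\xi)\ge-5\sum_j\lambda_j\xi_j^2/c_j^4$. After a diagonal change of coordinates, $-\mathcal X$ thus has all eigenvalues at most $1$ and trace at least $S_0/10$. So $\mathcal X$ has at least $S_0/10$ negative eigenvalues.

The first two sums in $\mathcal U$ are positive semidefinite, and their total diagonal is at most $2\alpha\lambda_j'+14r\lambda_j''/\Lambda\le\lambda_j/100$. After a diagonal change of coordinates, $\mathcal U$ is a positive semidefinite matrix of trace at most $8S_0/100$, minus the identity. So $\mathcal U$ has at least $N-8S_0/100$ negative eigenvalues.

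Hence $\mathcal X\oplus\mathcal U$ is negative definite on a subspace of $\mathbb R^{2N}$ of dimension greater than $N$. The subspace $\{\dot f=0\}$ has dimension at least $N$. The two subspaces share a nonzero vector, which satisfies (14). ∎

### 7.2. Proof of Lemma 1

A function has degree at most $m$ if it is a sum of functions of at most $m$ of the $\omega_i$. Let $f$ be $\mathbb R^k$-valued, of degree at most $m-2$, and put $f'=\Sigma H\Sigma'f$. We first show that
$$\|f'\|_{L^2}\le\Delta(m,\rho)\|f\|_{L^2}.\tag{16}$$

The functions $y=\Sigma f'$ and $y'=\Sigma'f$ have degree at most $m$, and $\|f'\|_{L^2}^2=\mathbb E\langle y,Hy'\rangle$. Write $y=a+b$, where $a_i$ is the average of $y_i$ over $\omega_i$ alone. Conditional Cauchy–Schwarz gives $\|a\|_{L^2}\le\sqrt\rho\,\|f'\|_{L^2}$, and orthogonality gives $\|b\|_{L^2}\le\|f'\|_{L^2}$. Decompose $y'=a'+b'$ in the same way.

Expand these functions in a product orthonormal basis, built from bases that contain the constant $1$. Consider a basis element whose nonconstant factors are indexed by $I$. Its coefficients in $b$ and $b'$ are vectors supported on $I$, and they vanish if $|I|>m$. By Parseval and Cauchy–Schwarz, with all function norms in $L^2$,
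$$\mathbb E\langle y,Hy'\rangle\le\delta_m\|b\|\|b'\|+\theta_m\big(\|a\|\|b'\|+\|b\|\|a'\|\big)+\|H\|\|a\|\|a'\|.$$
This proves (16).

The tensor $(\Pi e_i)^{\otimes l}$ is obtained from $e_i^{\otimes l}$ by applying $lq$ factors, each to one tensor index. Each factor raises the degree by at most two. At each step, apply (16) with $m=2lq$ and the other tensor indices fixed, and sum the squares. The lemma follows. ∎

### 7.3. Proof of Proposition 2

We use two standard inequalities for functions $f$ of independent variables.

- *Hypercontractivity* (O'Donnell, 2014, Chapter 10). If $f$ has degree at most $d$ and all atoms of the variables have probability at least $a$, then $\|f\|_{L^r}\le(r/a)^{d/2}\|f\|_{L^2}$ for $r\ge2$.
- *Bounded differences* (McDiarmid, 1989). If changing variable $j$ changes $f$ by at most $a_j$, then $\mathbb P(f-\mathbb Ef>y)\le\exp(-2y^2/\sum_ja_j^2)$.

**Influences.** Each test matrix is a product of $q$ factors $\Sigma H\Sigma'$ with $(128/T)$-weights. Call a *tail* the product of all matrices to the right of one of its $2q$ diagonal factors. Every tail $R$ is a contraction, and the identity is a tail. Put
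$$\mu_{ij}=\max_R\mathbb ER_{ji}^2,\qquad S=6Tq,$$
where the maximum is over the tails of all test matrices. Permuting the group labels shows that the law of a tail does not depend on $A$. At most $S$ different laws occur, so
$$\mu_{ii}=1,\qquad\sum_j\mu_{ij}\le S,\qquad\sum_i\mu_{ij}\le S.\tag{17}$$

Let $\Psi_{R,i}=\sum_jR_{ji}^4/\mu_{ij}$. Terms with $\mu_{ij}=0$ are omitted, since $R_{ji}$ then vanishes identically. For large $p$ we have $m\le p^2$, and hypercontractivity gives
$$\|\Psi_{R,i}\|_{L^m}\le S(4mp^2)^{4q}\le p^{20q}/e.$$
Let $\mathcal T_i$ be the set of $\omega$ on which $\|\Pi e_i\|\le(e\Delta)^q$ for all test matrices and $\Psi_{R,i}\le p^{20q}$ for all tails. Use Lemma 1 with $l=\lfloor m/(2q)\rfloor$, Markov's inequality and a union bound. We get
$$\mathbb P(\mathcal T_i^c)\le2S\binom pse^{-m/2}\le2S\exp\big(-\tfrac12C_0T\log^3p\big).\tag{18}$$

**Distance to the typical set.** Put $\epsilon=p^{-28q}$, so that $\kappa=\epsilon^9$, and define
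$$h_i(\omega)=\min_{\omega'\in\mathcal T_i}\sum_j\mu_{ij}\mathbf 1\{\omega_j\ne\omega_j'\}.$$
Suppose that $h_i(\omega)\le\epsilon$, and let $\omega'$ attain the minimum. Replace the diagonal factors of $\Pi$ one at a time, and then apply Cauchy–Schwarz. This yields
$$\|(\Pi(\omega)-\Pi(\omega'))e_i\|\le\sum_{R}\Big(\sum_{j:\,\omega_j\ne\omega_j'}R_{ji}(\omega')^2\Big)^{1/2}\le2q(p^{20q}\epsilon)^{1/4}\le p^{-q},$$
where $R$ runs over the $2q$ tails of $\Pi$. Since $\Delta\ge1/p$, we obtain $\|\Pi(\omega)e_i\|\le(3\Delta)^q$. It remains to cover the sets $\{h_i>\epsilon\}$ by events satisfying (5).

**The events.** We sort the variables by influence, as Harvey (2015) does for linear forms. For $d\ge0$, put
$$a_d=2^{-d}\epsilon^8,\qquad V_{i,d}=\{j:\mu_{ij}>a_d\},\qquad n_{i,d}=|V_{i,d}|+a_d^{-1/2}.$$
Let $h_{i,d}$ be the conditional expectation of $h_i$ given the variables in $V_{i,d}$. Changing $\omega_j$ changes $h_i$ by at most $\mu_{ij}$, so $h_{i,d}=h_i$ for some finite $d$. Up to that value, define
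$$E_{i,0}=\{h_{i,0}>\epsilon/2\},\qquad E_{i,d}=\Big\{h_{i,d}-h_{i,d-1}>\frac{\epsilon}{10S}\,a_dn_{i,d}\Big\}\quad(d\ge1).$$
By (17), $\sum_da_dn_{i,d}\le2S+1\le5S$. Thus $h_i\le\epsilon$ outside these events.

The event $E_{i,d}$ is determined by $V_{i,d}$, which has at most $S/a_d$ elements. Each $j$ belongs to $V_{i,d}$ for at most $S/a_d$ values of $i$. Put $J'=200(J+1)$.

For $d\ge1$, apply the bounded differences inequality conditionally on the variables in $V_{i,d-1}$. The remaining differences are at most $2a_d$, so
$$\mathbb P(E_{i,d})\le\exp\Big(-\frac{\epsilon^2n_{i,d}}{200S^2}\Big)\le\exp(-2J'\epsilon^3n_{i,d}).$$
As $\kappa\le\epsilon^3$ and $n_{i,d}\ge2^{d/2}\epsilon^{-4}$, these events contribute to (5) at most
$$\sum_{d\ge1}S2^d\epsilon^{-8}\exp(-2^{d/2}/\epsilon)\le\kappa^7/2.$$

For $d=0$, note that $h_i$ vanishes on $\mathcal T_i$ and is at most $S$. Markov's inequality gives $\mathbb P(E_{i,0})\le2S\,\mathbb P(\mathcal T_i^c)/\epsilon$. Now $J'\log(1/\epsilon)=O(T\log^3p)$, with a constant independent of $C_0$. By (18), a large universal $C_0$ therefore ensures that $\mathbb P(E_{i,0})\le\epsilon^{80J'}$. Since $\kappa|V_{i,0}|\le S\epsilon\le1$, these events contribute at most $eS\epsilon^{72}\le\kappa^7/2$. This proves (5). ∎

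## References

- Bajwa, W., Duarte, M., Calderbank, R. (2015). Conditioning of random block subdictionaries with applications to block-sparse recovery and regression. arXiv:1309.5310.
- Bandeira, A., Kunisky, D., Nizić-Nikolac, P., Pesenti, L., Wang, R. (2026). Matrix concentration and equivalent operators on Fock spaces. arXiv:2610.01982.
- Baraniuk, R., Cevher, V., Duarte, M., Hegde, C. (2010). Model-based compressive sensing. *IEEE Trans. Inform. Theory* 56.
- Batson, J., Spielman, D., Srivastava, N. (2012). Twice-Ramanujan sparsifiers. *SIAM J. Comput.* 41.
- Bourgain, J., Tzafriri, L. (1991). On a problem of Kadison and Singer. *J. Reine Angew. Math.* 420.
- Bühlmann, P., Rütimann, P., van de Geer, S., Zhang, C.-H. (2013). Correlated variables in regression: clustering and sparse estimation. arXiv:1209.5908.
- Eldar, Y., Mishali, M. (2009). Robust recovery of signals from a structured union of subspaces. arXiv:0807.4581.
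- Erdős, P., Lovász, L. (1975). Problems and results on 3-chromatic hypergraphs and some related questions. In *Infinite and Finite Sets*.
- Harvey, N. (2015). A note on the discrepancy of matrices with bounded row and column sums. *Discrete Math.* 338.
- Huang, J., Zhang, T. (2010). The benefit of group sparsity. *Ann. Statist.* 38.
- Lehner, F. (1999). Computing norms of free operators with matrix coefficients. *Amer. J. Math.* 121.
- Marcus, A., Spielman, D., Srivastava, N. (2015). Interlacing families II: mixed characteristic polynomials and the Kadison–Singer problem. *Ann. of Math.* 182.
- McDiarmid, C. (1989). On the method of bounded differences. In *Surveys in Combinatorics*.
- Mougeot, M., Picard, D., Tribouley, K. (2012). Grouping strategies and thresholding for high dimensional linear models. arXiv:1207.2067.
- O'Donnell, R. (2014). *Analysis of Boolean Functions*. Cambridge University Press.
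- Ravichandran, M., Srivastava, N. (2017). Asymptotically optimal multi-paving. arXiv:1706.03737.
- Tropp, J. (2008). The random paving property for uniformly bounded matrices. arXiv:math/0612070.
- Weaver, N. (2004). The Kadison–Singer problem in discrepancy theory. *Discrete Math.* 278.
- Yuan, M., Lin, Y. (2006). Model selection and estimation in regression with grouped variables. *J. R. Stat. Soc. B* 68.
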